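\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}

\title{Algorithms and Conditional Hardness for\\ Minimum Covariates Imbalance on Random Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The min-imbalance problem asks for a subset of a control group whose level sizes, under each of $P$ nominal covariates, are closest to those of a treatment group. Network flows solve it for $P=2$, and it is NP-hard for $P\ge3$. We study whether this difference persists on random data. Fix $P\geq3$ independent uniform covariates with $k$ levels each, a treatment group of size $k^{1+\alpha}$, and a control group that is larger by a constant factor. For every fixed $\alpha>0$, the minimum imbalance is zero with high probability. Let $T=k^{1-2\alpha/(P-2)}$. We give a polynomial time algorithm that, with high probability, attains imbalance at most $k^{\varepsilon}T$, and attains zero once the treatment group has $k^{P/2+\varepsilon}$ samples. Below the exponent $P/2$ we prove two lower bounds. Unconditionally, every rule that attains imbalance $w\le T$ replaces on average $\Omega(T/(w+1))$ selected controls when a single data entry is redrawn. Under stated hardness hypotheses for sparse learning with errors with unit coefficients, neither exponent of our algorithm can be improved in polynomial time. Finally, for $n$ treatment samples, $n^2$ controls and $n^\gamma$ binary covariates, $0<\gamma<1$, a selection with zero imbalance exists with high probability, but finding one is as hard as approximating a lattice problem in the worst case.
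\end{abstract}

\section{Introduction}

An observational study compares a group of $n$ treatment samples with $n$ samples selected from a larger group of $n'$ controls. Each of $P$ nominal covariates divides the samples into \emph{levels}. The selection has \emph{fine balance} \cite{RRS07} if every level of every covariate contains equally many treatment samples and selected controls. Its \emph{imbalance} is the sum, over all levels, of the absolute difference between these two numbers. The \emph{min-imbalance} problem is to find a selection of least imbalance \cite{Yang12,BVZ20}.

Bennett et al.\ \cite{BVZ20} showed that linear programming solves the problem for two covariates. Hochbaum and Rao \cite{HR20} reduced that case to one maximum flow computation and proved NP-hardness for three covariates. Hochbaum et al.\ \cite{HLR20} classified several variants. For fixed $P$ and $k$ levels per covariate, rounding a basic solution of the linear relaxation, in the manner of Beck and Fiala \cite{BF81}, comes within an additive $O(k)$ of the optimum.

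These are worst-case statements, whereas the data of a study are sampled. NP-hardness does not say whether a third covariate is an obstacle on sampled data, or how much data would remove the obstacle. We address these questions in the case that appears most favorable: the covariates are independent and uniform, and the two groups come from the same population. Let $n=\lfloor k^{1+\alpha}\rfloor$ and $n'=\lfloor Cn\rfloor$ for constants $\alpha>0$ and $C>1$. For $P\ge3$ our results are governed by
\begin{equation}\label{eq:T}
T=k^{\,1-2\alpha/(P-2)} .
\end{equation}
For three covariates $T$ is about $k^3/n^2$. In general $T$ drops below $1$ when $n$ passes $k^{P/2}$.

Several lines of work supply our tools. The existence of fine balance is close to the existence of a perfect matching in a random hypergraph \cite{JKV08,FKNP21}, and to the discrepancy of random matrices \cite{AN22}. Those existence proofs do not give polynomial algorithms. Our algorithm uses exchanges of bounded size, in the spirit of the alternating trees of Frieze and Sorkin \cite{FS15} and the absorbers of Krivelevich \cite{Kri97}. The quantity $T$ is known in another setting: it is, up to logarithmic factors, the size of the smallest even covers of a random hypergraph, and the exponent in the running time for refuting random constraint systems \cite{RRS17,GKM22}. Our unconditional lower bound follows the stability method of Gamarnik et al.\ \cite{GJW20}. Our reductions use the standard fact that a short integer dependency among the equations breaks learning with errors. Vafa and Vaikuntanathan \cite{VV25} based the hardness of balancing Gaussian vectors on lattice problems. We know of no earlier average-case bounds on the imbalance that efficient algorithms can attain for three or more nominal covariates.

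Our contributions are as follows. The first four concern the model above with fixed $P\ge3$.
\begin{itemize}
\item For every $\alpha>0$, fine balance is feasible with high probability (Theorem \ref{thm:exist}).
\item A randomized polynomial time algorithm finds, with high probability, fine balance if $\alpha>(P-2)/2$, and imbalance at most $k^\varepsilon T$ otherwise, for any fixed $\varepsilon>0$ (Theorem \ref{thm:alg}).
\item For $\alpha<(P-2)/2$, every rule that attains imbalance $w\le T$ with constant probability has average sensitivity $\Omega(T/(w+1))$. A similar bound holds for the degree of a normalized polynomial rule. These bounds use no complexity assumption (Theorem \ref{thm:stable}).
\item Both exponents of the algorithm are optimal under hypotheses on sparse learning with errors with unit coefficients. Under the corresponding hypothesis for random coefficients, the form studied in cryptography \cite{JLS24}, fine balance cannot be found in polynomial time for $P\ge5$ and $\alpha<(P-4)/(P+4)$ (Corollary \ref{cor:hard}).
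\item With $\lceil n^\gamma\rceil$ independent uniform binary covariates, $0<\gamma<1$, and $n^c$ controls, $c\geq 2$, fine balance is feasible with high probability. Finding it is at least as hard as approximating the shortest independent vectors problem within a polynomial factor in the worst case (Theorem \ref{thm:binary}).
\end{itemize}
The unit coefficient hypotheses are variants that we formulate here, and they are not known to follow from standard assumptions. For $P=3$ and $P=4$, our lower bounds against \emph{all} polynomial time algorithms rest on them.

{\bf Paper overview:} Section \ref{sec:prelim} sets up the notation and the random model. Section \ref{sec:greedy} gives a greedy procedure and the existence theorem. The algorithm is in Section \ref{sec:alg}, the unconditional lower bound in Section \ref{sec:stable}, and the conditional lower bounds in Section \ref{sec:hard}. Section \ref{sec:concl} concludes. Appendix \ref{app:binary} treats many binary covariates, and Appendix \ref{app:tools} states the quoted results.

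\section{Preliminaries and notations}\label{sec:prelim}

The \emph{cell}, or level-intersection, of a sample is its vector of levels in $\{1,\dots,k\}^P$. Let $\ell_{p,i}$ be the number of treatment samples in level $i$ of covariate $p$, and let $L'_{p,i}$ be the set of controls in that level. A \emph{selection} is a set $S$ of exactly $n$ controls. Following \cite{HR20}, write
\[
dis(S,p,i)=|S\cap L'_{p,i}|-\ell_{p,i},\qquad IM_p(S)=\sum_{i=1}^k|dis(S,p,i)|,\qquad IM(S)=\sum_{p=1}^P IM_p(S).
\]
A level has an \emph{excess} if its discrepancy is positive and a \emph{deficit} if it is negative. The discrepancies of one covariate sum to zero, so its total excess and its total deficit both equal $IM_p(S)/2$.

In the \emph{random model} the $n+n'$ cells are independent and uniform, $n=\lfloor k^{1+\alpha}\rfloor$ and $n'=\lfloor Cn\rfloor$. The parameters $P$, $\alpha>0$ and $C>1$ are fixed, and $k\to\infty$. Implicit constants, and the degrees of polynomial running times, may depend on all fixed parameters. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. Controls are \emph{fresh} if they have not yet been examined. We put $\lambda=\lceil\ln^2k\rceil$. By the Chernoff bound, w.h.p.\ $\ell_{p,i}=(1+o(1))n/k$ for all $p$ and $i$.

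\section{A greedy procedure and the existence of fine balance}\label{sec:greedy}

The following procedure fills all but a polylogarithmic part of each level, and it rejects few controls.

\begin{lemma}\label{lem:greedy}
Fix $\delta>0$ and let $n/2\le m\le n$. Suppose that integer demands $r_{p,i}$ satisfy $\sum_i r_{p,i}=m$ for each $p$, and $r_{p,i}=(1+o(1))m/k$ uniformly. From $(1+\delta)m$ fresh controls one can w.h.p.\ choose $m-k\lambda$, in polynomial time, so that the unmet demand of every level lies between $\lambda/2$ and $2\lambda$.
\end{lemma}

\begin{proof}
Regard each unit of demand as a \emph{slot}, and let $r_{p,i}$ now denote the current number of slots in a level. Examine the controls in turn. Accept a control in cell $(i_1,\dots,i_P)$ with probability
\begin{equation}\label{eq:accept}
\prod_{p=1}^P\frac{r_{p,i_p}}{\max_i r_{p,i}},
\end{equation}
and in that case delete a random slot from each of its levels. Stop when $k\lambda$ slots of each covariate remain.

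Conditioned on acceptance, the levels of a control are independent, and level $i$ of covariate $p$ has probability proportional to $r_{p,i}$. So each acceptance deletes a uniformly random remaining slot of each covariate. When $kR$ slots remain, with $R\ge\lambda$, each $r_{p,i}$ is therefore hypergeometric with mean $(1+o(1))R$. It deviates from its mean by more than $R/\ln^{1/4}k$ with probability $\exp(-\Omega(\ln^{3/2}k))$. By a union bound, w.h.p.\ $r_{p,i}=(1+o(1))R$ at all levels and all times. As long as this holds, (\ref{eq:accept}) is $1-o(1)$. Hence w.h.p.\ at most $\delta m$ controls are rejected.
\end{proof}

\begin{theorem}\label{thm:exist}
In the random model with any fixed $P\ge2$, $\alpha>0$ and $C>1$, w.h.p.\ some selection has imbalance zero.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:greedy} to the demands $\ell_{p,i}$, with $\delta=(C-1)/2$. This leaves $N=k\lambda$ slots in each covariate and $\Omega(n)$ fresh controls. Accept each of these controls with probability (\ref{eq:accept}), which is at least $4^{-P}$, but now delete no slots. Assign to each accepted control a random slot in each of its levels. W.h.p.\ we obtain $\Omega(n)$ independent uniform edges of the complete $P$-partite hypergraph on the slots. Since $N\ln N=o(n)$, these edges w.h.p.\ contain a perfect matching, by Theorem \ref{thm:fknp}. The controls of that matching complete the selection.
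\end{proof}

For $P=2$ the flow algorithm of \cite{HR20} therefore finds fine balance for every $\alpha>0$. From now on $P\ge3$.

\section{An exchange algorithm for $P\ge3$}\label{sec:alg}

The algorithm improves a greedy selection by exchanging a bounded number of controls at a time. The exchanged controls come from reserved batches. Fix $\beta$ with $0<\beta<\min\{\alpha,P-1\}$. A \emph{batch} consists of two lists $B^+$ and $B^-$ of fresh controls, whose lengths are independent Poisson variables with mean $k^{1+\beta}$. The controls of $B^-$ start inside the selection, and those of $B^+$ start outside it. The events that a given cell occurs in a given list are mutually independent, and each has probability
\[
\pi=1-\exp(-k^{1+\beta-P})\ \ge\ \tfrac12k^{1+\beta-P}.
\]

An exchange is described by a \emph{pattern}. A pattern has $t$ \emph{positions}, half of sign $+$ and half of sign $-$, and a set of \emph{nodes}, each belonging to one covariate. Every position is incident with exactly one node of each covariate, every node is incident with some position, and no two positions have the same nodes.

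Suppose that each node $v$ is given a nonempty set $X_v$ of levels of its covariate, and that these sets are pairwise disjoint. Choosing one level from each $X_v$ assigns a cell to every position. The choice is a \emph{copy} of the pattern if each of these cells occurs in the list of the corresponding sign. To \emph{execute} a copy, add one control for each $+$ position and remove one for each $-$ position. The size of the selection does not change, and neither does the discrepancy at a node shared by one position of each sign. For a set $I$ of positions with set of incident nodes $V(I)$, define
\[
\Phi_I=\pi^{|I|}\prod_{v\in V(I)}|X_v|,\qquad\qquad \Phi=\min_{I\ne\emptyset}\Phi_I .
\]

\begin{lemma}\label{lem:copy}
Fix the sets $X_v$ and a set $U$ of at most $\Phi/(2t)$ cells. The probability that no copy avoids $U$ is at most $\exp(-\Phi/2^{t+3})$.
\end{lemma}

\begin{proof}
Let $\mu=\pi^t\prod_v|X_v|$ be the expected number of copies. A given position takes a given cell in at most a $1/\Phi$ fraction of all choices. So the expected number of copies that avoid $U$ is at least $\mu/2$. Because the sets $X_v$ are disjoint, two choices can share a cell only at the same position. If they share exactly the positions in $I$, they agree on $V(I)$. Such ordered pairs contribute at most $\mu^2/\Phi_I$ to the quantity $\bar\Delta$ in Theorem \ref{thm:janson}. Thus $\bar\Delta\le2^t\mu^2/\Phi$, and that theorem gives the bound.
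\end{proof}

We use two patterns. In the \emph{path pattern} the positions $1,\dots,t$ have alternating signs. Positions $j$ and $j+1$ share their node of covariate $1+(j\bmod P)$. All other nodes are incident with one position and are called \emph{leaves}. Thus each inner position has $P-2$ leaves. Some leaves will be \emph{marked} and placed where they cancel an existing discrepancy. We need to mark a majority of the leaves, and to spread the marks evenly along the path.

\begin{lemma}\label{lem:marks}
Let $\theta$ be irrational with $(P-2)/2<\theta<P-2$. For some even $t$, the leaves of the path pattern can be marked so that
\begin{itemize}
\item[(1)] in every covariate, more than half of the leaves are marked;
\item[(2)] any $j$ consecutive positions have at most $\theta j+1$ marked leaves.
\end{itemize}
\end{lemma}

\begin{proof}
At position $j$ mark $m_j=\lfloor\theta j\rfloor-\lfloor\theta(j-1)\rfloor\le P-2$ leaves, chosen uniformly at random. Property (2) follows by telescoping. Since $\theta$ is irrational, the average of $m_j$ over each residue class of $j$ modulo $P$ tends to $\theta$. The inner positions that have a leaf in a given covariate form $P-2$ such classes. By the law of large numbers, the marked fraction in each covariate tends to $\theta/(P-2)>1/2$ as $t\to\infty$.
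\end{proof}

The next lemma shows that one batch halves the imbalance. Its conclusion holds for all selections at once, so the selection is allowed to depend on the batch.

\begin{lemma}\label{lem:halve}
Fix $\theta$ as in Lemma \ref{lem:marks}, and fix $\xi>0$. Suppose that $k^\xi\le w\le k\lambda$ and
\begin{equation}\label{eq:cond}
k^\beta\Big(\frac{w}{80k\lambda}\Big)^{\theta}\ge k^\xi .
\end{equation}
For large $k$, a batch has the following property with probability at least $1-e^{-w}$. Let $S$ be any selection that contains $B^-$, avoids $B^+$, and has $IM_p(S)\le2w$ and $|dis(S,p,i)|\le10\lambda$ for all $p,i$. Then exchanges from the batch, found in polynomial time, turn $S$ into a selection with $IM_p\le w$ and $|dis|\le10\lambda$ everywhere.
\end{lemma}

\begin{proof}
We repeat the following step while some $IM_p$ exceeds $w$. Let $s=\lfloor w/(40\lambda)\rfloor$, so that $w/(80\lambda)\le s\le k/40$. Let $H_p$ be the set of levels of covariate $p$ with $|dis|=10\lambda$. Then $|H_p|\le w/(5\lambda)\le k/5$.

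Call covariate $p$ \emph{active} if $IM_p\ge w/2$. Its total deficit and total excess are then at least $w/4$ each. So we can choose a set $D_p^+$ of $s$ levels with a deficit and a set $D_p^-$ of $s$ levels with an excess. For an inactive covariate, let $D_p^+$ and $D_p^-$ be any two disjoint sets of $s$ levels outside $H_p$.

Take the marked path pattern of Lemma \ref{lem:marks}. A marked leaf of covariate $p$ receives a subset of $D_p^+$ or of $D_p^-$, according to the sign of its position. Every other node of covariate $p$ receives a set of levels outside $H_p\cup D_p^+\cup D_p^-$. A covariate has at most $t$ nodes. We can therefore choose these sets disjoint, by a fixed rule, with size at least $s/(2t)$ for marked leaves and at least $k/(4t)$ for the other nodes. Let $U$ be the set of cells used in earlier steps. Find a copy that avoids $U$ by exhaustive search, and execute it.

In an active covariate, each marked leaf lowers $IM_p$ by one and each unmarked leaf raises it by at most one. So $IM_p$ decreases. An inactive covariate ends the step with $IM_p\le w/2+t\le w$. No absolute discrepancy in $H_p$ grows, so the bound $10\lambda$ is maintained. Hence at most $2w$ steps are needed, and always $|U|\le2tw$.

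It remains to show that the copies exist. An interval $I$ of $j$ positions has $(P-1)j+1$ nodes, of which at most $\theta j+1$ are marked. Using (\ref{eq:cond}),
\[
\Phi_I=\Omega\Big(k^{(1+\beta-P)j}\,k^{(P-1)j+1}\,(s/k)^{\theta j+1}\Big)
=\Omega\Big(s\,\big(k^\beta(s/k)^\theta\big)^j\Big)=\Omega(sk^\xi).
\]
For a general set $I$, the value $\Phi_I$ is the product of these values over its maximal intervals. Thus $\Phi=\Omega(wk^\xi/\lambda)$, and Lemma \ref{lem:copy} applies to every fixed choice of the sets $H_p$, $D_p^\pm$ and $U$. These sets hold $O(w)$ levels and cells in all, so there are $k^{O(w)}$ choices. The probability that some choice has no copy is at most $k^{O(w)}\exp(-\Omega(wk^\xi/\lambda))\le e^{-w}$.
\end{proof}

A path creates new discrepancies at its unmarked leaves, so it cannot finish the job. The second pattern moves one unit from one level to another and changes nothing else.

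\begin{lemma}\label{lem:transfer}
If $\beta>(P-2)/2$, then w.h.p.\ a batch has the following property. Every selection that contains $B^-$, avoids $B^+$ and has imbalance at most $2Pk^{1/4}$ can be turned into a selection of imbalance zero in polynomial time.
\end{lemma}

\begin{proof}
For a large constant $h>P$, take the bipartite graph on the vertices $x_j,y_j$, $j\in\Z_h$, with an edge $x_jy_{j+p-1}$ of color $p$ for $p=1,\dots,P$. It is connected and vertex-transitive, so every cut has at least $P\ge3$ edges \cite{GR01}. Regard the $x_j$ as $+$ positions, the $y_j$ as $-$ positions, and each edge of color $p$ as a node of covariate $p$. Here $t=2h$.

Suppose that covariate $p$ has a deficit at level $i$ and an excess at level $i'$. Cut one edge of color $p$ into two \emph{root} nodes. Give the root at its $+$ end the set $\{i\}$, and the root at its $-$ end the set $\{i'\}$. Give all other nodes disjoint sets of at least $k/(2t)$ other levels. Executing a copy lowers the imbalance by two.

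Consider a set $I$ of $j$ positions that is incident with $r$ roots and is left by $b$ uncut edges. It has $(Pj+b-r)/2$ nodes that are not roots. Therefore
\[
\Phi_I=\Omega\big(k^{(\beta-(P-2)/2)j+(b-r)/2}\big).
\]
For a nonempty proper subset $I$ we have $b\ge3$ if $r\in\{0,2\}$, and $b\ge2$ if $r=1$. In all cases $b-r\ge1$. For the set of all positions the exponent is $(\beta-(P-2)/2)t-1$, which is at least $1/2$ if $h$ is large. So $\Phi=\Omega(\sqrt k)$.

At most $Pk^{1/4}$ copies are executed. The roots and the set $U$ of previously used cells can thus be chosen in $\exp(O(k^{1/4}\ln k))$ ways. By Lemma \ref{lem:copy}, w.h.p.\ every choice has a copy that avoids $U$. Exhaustive search finds it.
\end{proof}

Algorithm \ref{alg} combines these steps. Its parameters $\beta$, $\theta$ and $w_0$ are set in the proof of Theorem \ref{thm:alg}.

\begin{algorithm}[H]
\caption{}\label{alg}
\begin{algorithmic}
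\State Let $W$ be the set of numbers $k\lambda/2^j$, $j=0,1,\dots$, that are at least $w_0$.
\State Reserve one batch for each $w\in W$, and one final batch. Let $S$ be the union of their lists $B^-$.
\State Apply Lemma \ref{lem:greedy} to the demands $\ell_{p,i}-|S\cap L'_{p,i}|$, and add the chosen controls to $S$.
\State Add $k\lambda$ more fresh controls to $S$, so that $|S|=n$.
\For{$w\in W$ in decreasing order}
\State Apply Lemma \ref{lem:halve} with the batch reserved for $w$.
\EndFor
\State If $\alpha>(P-2)/2$, apply Lemma \ref{lem:transfer} with the final batch. Output $S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Fix $P\ge3$, $\alpha>0$, $C>1$ and $\varepsilon>0$. In the random model, Algorithm \ref{alg} runs in polynomial time and w.h.p.\ returns a selection $S$ with
\[
IM(S)=0\quad\text{if }\alpha>\frac{P-2}{2},\qquad\qquad IM(S)\le k^{\varepsilon}T\quad\text{if }\alpha\le\frac{P-2}{2}.
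\]
\end{theorem}

\begin{proof}
We first choose the parameters so that Lemma \ref{lem:halve} applies to every $w\in W$, for some $\xi>0$.

If $\alpha\le(P-2)/2$, let $w_0=k^{\varepsilon/2}T$. At $w=w_0$ the left side of (\ref{eq:cond}) is $k$ to the power $\beta+\theta(\varepsilon/2-2\alpha/(P-2))-o(1)$. For $\beta=\alpha$ and $\theta=(P-2)/2$ this exponent tends to $(P-2)\varepsilon/4>0$. It remains positive for some $\beta<\alpha$ and some irrational $\theta$ slightly above $(P-2)/2$.

If $\alpha>(P-2)/2$, let $w_0=k^{1/4}$. Choose $(P-2)/2<\theta<\beta<\min\{\alpha,P-1\}$, with $\theta<P-2$ irrational. The left side of (\ref{eq:cond}) is then at least $k^{\beta-\theta}$.

There are $O(\ln k)$ batches. W.h.p.\ they contain $O(k^\beta\ln k)=o(n/k)$ controls of each level. So the demands satisfy the assumptions of Lemma \ref{lem:greedy}, and with $\delta=(C-1)/2$ there are enough controls for all steps. W.h.p.\ the $k\lambda$ additional controls contain at most $2\lambda$ of any level. After they are added, every $|dis|$ is at most $2\lambda$ and every $IM_p$ is at most $2k\lambda$.

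W.h.p.\ all batches for $w\in W$ have the property of Lemma \ref{lem:halve}. Each application of that lemma supplies the assumptions of the next. The loop therefore ends with $IM(S)\le2Pw_0$. For $\alpha\le(P-2)/2$ this is at most $k^\varepsilon T$ when $k$ is large. For $\alpha>(P-2)/2$, Lemma \ref{lem:transfer} reduces it to zero.
\end{proof}

\section{An unconditional lower bound for stable rules}\label{sec:stable}

In this section $\alpha<(P-2)/2$, so $T$ is a positive power of $k$. We show that a well-balanced selection cannot follow a small change in the treatment group by a small change of its own. The imbalance bound $w$ is a nonnegative integer.

\begin{lemma}\label{lem:far}
There is a constant $c>0$ with the following property. Fix two treatment groups whose level sizes differ only in covariate $1$, and differ there in $s\ge4w+2$ levels. With probability at least $1-6/k$ over the controls, any two selections $S$ and $S'$ that have imbalance at most $w$ for the respective groups satisfy $|S\triangle S'|>cT$.
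\end{lemma}

\begin{proof}
Let $Q$ be the set of $s$ levels, and let $t=|S\triangle S'|$. The controls in $S\triangle S'$ have $Pt$ incidences with levels. Let $a$ of these incidences lie in $Q$, and let $b$ be the number of levels outside $Q$ with exactly one incidence. Each of those $b$ levels, and each level of $Q$ with no incidence, has nonzero discrepancy in at least one of the two selections. Hence $b+(s-a)\le2w$. In particular $a-b\ge2$, and $t\ge a\ge s/2$.

List the incidences in a fixed order. Call one \emph{old} if its level is in $Q$ or has appeared earlier. At a level with two or more incidences, at least half are old. So the number of old incidences is at least
\[
a+\frac{Pt-a-b}{2}\ \ge\ \frac{Pt}{2}+1 .
\]
Now fix a set of $t$ controls with $s/2\le t\le k/3$, and reveal its incidences in order. Each is old with conditional probability at most $(s+t)/k\le3t/k$. The expected number of $t$-sets with at least $Pt/2+1$ old incidences is therefore at most
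\[
\binom{n'}{t}2^{Pt}\Big(\frac{3t}{k}\Big)^{Pt/2+1}
\le\frac{3t}{k}\Big(e\,2^P3^{P/2}\,Ck^\alpha\Big(\frac tk\Big)^{(P-2)/2}\Big)^t .
\]
By (\ref{eq:T}), the base of the last power is at most $1/2$ for all $t\le cT$ if $c$ is small. Summing over $t$ gives at most $6/k$.
\end{proof}

A \emph{rule} is any map, possibly randomized, from the data to a selection. Redraw covariate $1$ of one uniformly chosen treatment sample, and let $S$ and $S'$ be the outputs before and after, with the same internal randomness. The \emph{average sensitivity} of the rule is $\E|S\triangle S'|$.

A \emph{polynomial rule} of degree $g$ is a map $f$ from the data to $\mathbb R^{n'}$ in which every coordinate is a sum of functions of at most $g$ data entries. It is normalized by $\E\|f\|_2^2=O(n)$. It \emph{attains} a selection $S$ if $f_j\ge2/3$ for $j\in S$ and $f_j\le1/3$ for $j\notin S$.

\begin{theorem}\label{thm:stable}
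Consider the random model with $P\ge3$ and $\alpha<(P-2)/2$. Fix $\rho>0$ and let $0\le w\le T$. A rule that attains imbalance at most $w$ with probability at least $\rho$ has average sensitivity $\Omega(T/(w+1))$. A polynomial rule that does so has degree $\Omega(T/(w+1))$.
\end{theorem}

\begin{proof}
Let $u=4w+2$, and redraw covariate $1$ of $u$ distinct random treatment samples. The old and new values are $2u$ independent uniform levels. The expected number of them that coincide with another is at most $4u^2/k$. By Markov's inequality, with probability at least $1-4u/k=1-o(1)$ there are at least $u$ that do not. In that case the level sizes change in at least $u$ levels.

Conditioned on the chosen indices, the unchanged data and the internal randomness, the two instances are independent and identically distributed. By Jensen's inequality the rule succeeds on both with probability at least $\rho^2$. By Lemma \ref{lem:far}, with probability at least $\rho^2-o(1)$ it succeeds on both and the two selections differ in more than $cT$ controls.

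Redrawing the $u$ entries one at a time shows that the expected difference is at most $u$ times the average sensitivity. This proves the first claim.

For a polynomial rule with values $f$ and $f'$ on the two instances, we get $\E\|f-f'\|_2^2\ge(\rho^2-o(1))cT/9$. Write $f=\sum_Jf_J$ in its orthogonal (Efron--Stein) decomposition, where $J$ ranges over sets of at most $g$ entries. A set $J$ contains a redrawn entry with probability at most $gu/n$. Thus $\E\|f-f'\|_2^2\le2(gu/n)\E\|f\|_2^2=O(gu)$, and the second claim follows.
\end{proof}

For three covariates and $n\le k^{3/2-\varepsilon}$, then, a method that delivers fine balance replaces on average $\Omega(k^3/n^2)$ controls when one entry is redrawn. This holds whatever its running time.

\section{Conditional lower bounds for all efficient algorithms}\label{sec:hard}

We reduce from \emph{sparse learning with errors}. Let $q$ be an odd prime, and let $\Gamma\subseteq\Z_q\setminus\{0\}$ be a set of coefficients. A secret consists of $P$ blocks of $d$ independent uniform values $s_{p,v}\in\Z_q$. An \emph{equation} reveals independent uniform pairs $(v_p,\gamma_p)\in\{1,\dots,d\}\times\Gamma$, for $p=1,\dots,P$, together with
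\[
y=\sum_{p=1}^P\gamma_p\,s_{p,v_p}+e\pmod q .
\]
The errors $e$ are independent discrete Gaussians of width $\sigma\geq 1$. We use only that they have mean zero and variance at most $\sigma^2$. The task is to distinguish $m$ such equations from equations in which the values $y$ are independent and uniform. The \emph{advantage} of a test is the difference between its acceptance probabilities in the two cases.

In the following hypotheses, $P\ge3$ and $\delta>0$ are arbitrary constants, $\sigma=d^\delta$, and $q$ is any polynomially bounded odd prime. ``Succeeds'' means that the advantage is at least a positive constant for all large $d$.
\begin{itemize}
\item[(R)] For $\Gamma=\Z_q\setminus\{0\}$ and $m\le d^{P/2-\delta}$, no polynomial time test succeeds.
\item[(U)] For $\Gamma=\{1\}$ and $m\le d^{P/2-\delta}$, no polynomial time test succeeds.
\item[(U$^+$)] For $\Gamma=\{1\}$, $m=O(d^{1+\alpha})$ with $\alpha>0$, and $\delta<1-2\alpha/(P-2)$, no test with running time $\exp(d^{1-2\alpha/(P-2)-\delta})$ succeeds.
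\end{itemize}
The problem with random coefficients was introduced by Jain et al.\ \cite{JLS24}; see also \cite{BBTV25}. There the $P$ variables of an equation are not confined to blocks. That version reduces to ours by keeping the constant fraction of equations that have one variable in each block. The bound $d^{P/2}$ is the customary one for sparse noisy equations, and the time bound in (U$^+$) is just below that of the algorithms in \cite{RRS17,GKM22} for their binary counterpart.

\begin{theorem}\label{thm:reduction}
Let $k=d|\Gamma|$ and $q\ge100\sigma\sqrt n$, and fix $\rho>0$. Suppose that a polynomial time algorithm finds a selection of imbalance at most $w\le k$ with probability at least $\rho$ in the random model. Then for large $k$ there is a test on $n+n'$ equations with advantage at least $\rho/4$ and running time $k^{O(w+1)}$.
\end{theorem}

\begin{proof}
Treat each equation as a sample whose level under covariate $p$ is the pair $(v_p,\gamma_p)$. In one \emph{run}, order the samples at random, declare the first $n$ to be the treatment group, and call the algorithm without showing it the values $y$. Each run is an instance of the random model. So with probability at least $\rho/2$ over the samples, a run succeeds with conditional probability at least $\rho/2$.

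There are at most $M=(2Pk+1)^w$ discrepancy vectors of imbalance at most $w$. Perform $R=k(M+1)$ independent runs on the same samples. With probability at least $\rho/2-o(1)$ more than $M$ of them succeed, and then two have the same discrepancy vector. The probability that any two runs use the same treatment group is at most $R^22^{-n}=o(1)$.

Describe a run by the vector that is $1$ on its selection, $-1$ on its treatment group and $0$ elsewhere. Let $z$ be the difference of the vectors of two runs with equal discrepancies and different treatment groups. Then $z\ne0$, its entries lie in $\{0,\pm1,\pm2\}$, and $\|z\|_2^2\le8n$. Its entries sum to zero on every level. The test accepts if such a $z$ was found and $\sum_jz_jy_j$ is within $q/8$ of a multiple of $q$.

The vector $z$ is computed without the values $y$. For true equations the secret cancels, and $\sum_jz_jy_j\equiv\sum_jz_je_j$. By Chebyshev's inequality the test then accepts with probability at least $1-512n\sigma^2/q^2>0.94$. For uniform values the sum is uniform in $\Z_q$, and the test accepts with probability at most $1/4+1/q\le0.26$. The advantage is at least $0.68(\rho/2-o(1))\ge\rho/4$.
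\end{proof}

\begin{corollary}\label{cor:hard}
In the random model with $P\ge3$, no polynomial time algorithm achieves any of the following with constant probability for all large $k$:
\begin{itemize}
\item[(1)] imbalance zero for $\alpha<(P-2)/2$, assuming (U);
\item[(2)] imbalance at most $k^{-\varepsilon}T$ for $\alpha<(P-2)/2$ and fixed $\varepsilon>0$, assuming (U$^+$);
\item[(3)] imbalance zero for $P\ge5$ and $\alpha<(P-4)/(P+4)$, assuming (R).
\end{itemize}
\end{corollary}

\begin{proof}
For (1) and (2) take $d=k$, a small $\delta>0$, and a prime $q$ between $100\sigma\sqrt n$ and $300\sigma\sqrt n$. Then $n+n'\le d^{P/2-\delta}$. The test of Theorem \ref{thm:reduction} takes polynomial time if $w=0$. It takes time at most $\exp(Tk^{-\delta})$ if $w\le k^{-\varepsilon}T$ and $\delta<\varepsilon$.

For (3) take a prime $q=\Theta(d^\kappa)$, so that $k=d(q-1)=\Theta(d^{1+\kappa})$. We need
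\[
\kappa>\delta+(1+\kappa)(1+\alpha)/2\qquad\text{and}\qquad(1+\kappa)(1+\alpha)<P/2-\delta .
\]
For $\kappa$ slightly above $(1+\alpha)/(1-\alpha)$ and small $\delta$, both hold provided that $2(1+\alpha)/(1-\alpha)<P/2$. This is the assumption on $\alpha$.
\end{proof}

The same test applies when every $\ell_{p,i}$ equals $1$. Fine balance is then a perfect matching in a random hypergraph, which exists w.h.p.\ with $O(k\ln k)$ edges.

\begin{corollary}
Fix $P\geq 3$ and $\varepsilon>0$, and draw $m$ independent uniform edges of the complete $P$-partite hypergraph with $k$ vertices in each part. No polynomial time algorithm finds a perfect matching with constant probability for all large $k$ if $m\le k^{P/2-\varepsilon}$, assuming (U), or if $m\le k^{P/4-\varepsilon}$, assuming (R).
\end{corollary}

\begin{proof}
Run the algorithm on two disjoint sets of $m$ equations. With constant probability both runs succeed. The difference $z$ of the two matchings is nonzero, sums to zero on every level, and has $\|z\|_2^2=2k$. The test above applies with $q\ge100\sigma\sqrt k$. Under (U) take $d=k$. Under (R) take $q=\Theta(d^\kappa)$ with $\kappa$ slightly above $1$. In both cases take $\delta$ small.
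\end{proof}

\section{Conclusions}\label{sec:concl}

For a fixed number of independent uniform covariates, $k^{1+\varepsilon}$ samples make fine balance feasible, and for two covariates network flows find it. For $P\ge3$, bounded exchanges find it from $k^{P/2+\varepsilon}$ samples on, and with fewer samples they reach imbalance $k^\varepsilon T$. Any method that beats $T$ by a polynomial factor is unstable, and under (U$^+$) it does not run in polynomial time.

The running time of Algorithm \ref{alg} is a polynomial whose degree grows as $\varepsilon$ shrinks and as $\alpha$ decreases to $(P-2)/2$, and we do not claim that the algorithm is stable. It remains open to derive the threshold $k^{P/2}$ from a standard assumption, and to find the corresponding threshold for dependent covariates.

\begin{appendices}

\section{Many binary covariates}\label{app:binary}

When the number of covariates grows, hardness follows from a worst-case assumption. Here all $P$ covariates of all samples are independent fair bits, and $n\to\infty$.

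\begin{theorem}\label{thm:binary}
(1) If $P\ln(n+1)\le n\le n'$, then fine balance is infeasible with probability at most $\exp\big(2nP\ln(n+1)/n'\big)-1$.

(2) Fix $0<\gamma<1$ and an integer $c\ge2$, and let $P=\lceil n^\gamma\rceil$ and $n'=n^c$. Then fine balance is feasible w.h.p. If a polynomial time algorithm finds it with probability at least $n^{-O(1)}$ for all large $n$, then the shortest independent vectors problem can be approximated within a polynomial factor, on all lattices, in randomized polynomial time.
\end{theorem}

\begin{proof}
(1) Consider two selections that share $j$ controls. Let $Y$ and $Y'$ be their numbers of ones in a fixed covariate. Write $a$ for the number of ones among the shared controls and $b$ for the number among the rest of either selection. Then
\[
F(j):=\sum_{y=0}^n\frac{\Pr[Y=Y'=y]}{\Pr[Y=y]}
=\sum_{b=0}^{n-j}\binom{n-j}{b}2^{-(n-j)}\sum_{a=0}^j\frac{\binom ja\binom{n-j}{b}}{\binom n{a+b}} .
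\]
Substitute $1/\binom ny=(n+1)\int_0^1x^y(1-x)^{n-y}dx$. The inner sum becomes
\[
(n+1)\binom{n-j}{b}\int_0^1x^b(1-x)^{n-j-b}dx=\frac{n+1}{n-j+1}.
\]
So $F(j)=(n+1)/(n-j+1)$. Since $\ln F$ is convex, $F(j)\le(n+1)^{j/n}$.

Condition on the treatment group, and let $X$ be the number of selections with fine balance. By Chebyshev's inequality, $\Pr[X=0]\le\E X^2/(\E X)^2-1$. Now average over the treatment group. Its $P$ counts are independent and distributed as $Y$. The failure probability is thus at most $\E F(J)^P-1$, where $J$ is the overlap of two independent uniformly random selections.

Put $\eta=(n+1)^{P/n}\le1+2P\ln(n+1)/n$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial \cite{Hoe63}. Therefore
\[
\E F(J)^P\le\E\,\eta^J\le\Big(1+\frac n{n'}(\eta-1)\Big)^n\le\exp\big(2nP\ln(n+1)/n'\big).
\]

(2) Feasibility follows from (1). Let $m=n+n'$, let $q=2^h$ be the least power of two that is at least $(Pm)^4$, and let $d=\lfloor P/h\rfloor$. Then $m$ and $q$ are polynomial in $d$, and every large $d$ arises for some $n$.

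Given a uniform matrix $A\in\Z_q^{d\times m}$, let the covariates of sample $j$ be the $dh$ bits of column $j$, followed by $P-dh$ new random bits. These are independent fair bits. A selection with fine balance has the same sum as the treatment group in every bit position. So the vector $z$ that is $1$ on the selection, $-1$ on the treatment group and $0$ elsewhere satisfies $Az\equiv0\pmod q$ and $0<\|z\|_2\le\sqrt m$. Theorem \ref{thm:mr} completes the proof.
\end{proof}

\section{Quoted results}\label{app:tools}

The first result follows from the main theorem of \cite{FKNP21}, because a uniformly random perfect matching of the complete $P$-partite hypergraph is $(N/e)^{P-1}$-spread. See \cite{JKV08} for the non-partite original.

\begin{theorem}\label{thm:fknp}
For each $P\ge2$ there is a constant $K$ such that $KN\ln N$ independent uniform edges of the complete $P$-partite hypergraph with $N$ vertices in each part contain a perfect matching with probability $1-o(1)$ as $N\to\infty$.
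\end{theorem}

\begin{theorem}[Janson's inequality \cite{JLR00}]\label{thm:janson}
Let $R$ contain each element of a finite set independently, and let $\mathcal A$ be a family of nonempty subsets. Put $\mu=\sum_{A\in\mathcal A}\Pr[A\subseteq R]$ and $\bar\Delta=\sum\Pr[A\cup A'\subseteq R]$, where the second sum is over ordered pairs in $\mathcal A$ with $A\cap A'\ne\emptyset$, including $A=A'$. Then $R$ contains no member of $\mathcal A$ with probability at most $\exp(-\mu^2/(2\bar\Delta))$.
\end{theorem}

\begin{theorem}[\cite{Ajt96,MR07}]\label{thm:mr}
Let $m$, $b\geq 1$ and $q$ be polynomially bounded functions of $d$, with $q\ge(dmb)^2$. Suppose that a polynomial time algorithm, given a uniform $A\in\Z_q^{d\times m}$, finds an integer vector $z$ with $Az\equiv0\pmod q$ and $0<\|z\|_2\le b$ with probability at least $d^{-O(1)}$. Then the shortest independent vectors problem can be approximated within a factor $d^{O(1)}$, on every $d$-dimensional lattice, in randomized polynomial time.
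\end{theorem}

\end{appendices}

\begin{thebibliography}{99}

\bibitem{RRS07} P.~R. Rosenbaum, R.~N. Ross, J.~H. Silber, Minimum distance matched sampling with fine balance in an observational study of treatment for ovarian cancer, Journal of the American Statistical Association 102 (2007) 75--83.

\bibitem{Yang12} D.~Yang, D.~S. Small, J.~H. Silber, P.~R. Rosenbaum, Optimal matching with minimal deviation from fine balance in a study of obesity and surgical outcomes, Biometrics 68 (2012) 628--636.

\bibitem{BVZ20} M.~Bennett, J.~P. Vielma, J.~R. Zubizarreta, Building representative matched samples with multi-valued treatments in large observational studies, Journal of Computational and Graphical Statistics 29 (2020).

\bibitem{HR20} D.~S. Hochbaum, X.~Rao, Network flow methods for the minimum covariates imbalance problem, arXiv:2007.06828 (2020).

\bibitem{HLR20} D.~S. Hochbaum, A.~Levin, X.~Rao, Algorithms and complexity for variants of covariates fine balance, arXiv:2009.08172 (2020).

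\bibitem{BF81} J.~Beck, T.~Fiala, ``Integer-making'' theorems, Discrete Applied Mathematics 3 (1981) 1--8.

\bibitem{JKV08} A.~Johansson, J.~Kahn, V.~Vu, Factors in random graphs, Random Structures \& Algorithms 33 (2008) 1--28.

\bibitem{FKNP21} K.~Frankston, J.~Kahn, B.~Narayanan, J.~Park, Thresholds versus fractional expectation-thresholds, Annals of Mathematics 194 (2021) 475--495.

\bibitem{AN22} D.~J. Altschuler, J.~Niles-Weed, The discrepancy of random rectangular matrices, Random Structures \& Algorithms 60 (2022).

\bibitem{FS15} A.~Frieze, G.~B. Sorkin, Efficient algorithms for three-dimensional axial and planar random assignment problems, Random Structures \& Algorithms 46 (2015).

\bibitem{Kri97} M.~Krivelevich, Triangle factors in random graphs, Combinatorics, Probability and Computing 6 (1997) 337--347.

\bibitem{RRS17} P.~Raghavendra, S.~Rao, T.~Schramm, Strongly refuting random CSPs below the spectral threshold, in: Proceedings of STOC, 2017.

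\bibitem{GKM22} V.~Guruswami, P.~K. Kothari, P.~Manohar, Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random, in: Proceedings of STOC, 2022.

\bibitem{GJW20} D.~Gamarnik, A.~Jagannath, A.~S. Wein, Low-degree hardness of random optimization problems, in: Proceedings of FOCS, 2020.

\bibitem{VV25} N.~Vafa, V.~Vaikuntanathan, Symmetric perceptrons, number partitioning and lattices, in: Proceedings of STOC, 2025.

\bibitem{JLS24} A.~Jain, H.~Lin, S.~Saha, A systematic study of sparse LWE, in: Proceedings of CRYPTO, 2024.

\bibitem{GR01} C.~Godsil, G.~Royle, Algebraic Graph Theory, Springer, 2001, Section 3.3.

\bibitem{BBTV25} K.~Bangachev, G.~Bresler, S.~Tiegel, V.~Vaikuntanathan, Near-optimal time-sparsity trade-offs for solving noisy linear equations, in: Proceedings of STOC, 2025.

\bibitem{Hoe63} W.~Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13--30.

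\bibitem{JLR00} S.~Janson, T.~{\L}uczak, A.~Ruci\'nski, Random Graphs, Wiley, 2000.

\bibitem{Ajt96} M.~Ajtai, Generating hard instances of lattice problems, in: Proceedings of STOC, 1996.

\bibitem{MR07} D.~Micciancio, O.~Regev, Worst-case to average-case reductions based on Gaussian measures, SIAM Journal on Computing 37 (2007) 267--302.

\end{thebibliography}

\end{document}
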